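# Sharp efficiency bounds for rank-based moment estimators of the extremal index and the Pickands dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal index of a stationary time series can be estimated by fitting an exponential distribution to rescaled ranks of block maxima. The fit may use pseudo maximum likelihood (PML), a root moment, or the logarithmic (CFG) moment. For any two of these estimators, we determine the infimum and the supremum, over all admissible time series, of the ratio of their asymptotic variances. For CFG against PML, the infimum is $0.517$ with disjoint blocks and $0.583$ with sliding blocks. The supremum is $4$, even if the extremal index is fixed at any value below one. The bound $4$ also holds for the rank-based CFG and Pickands estimators of every smooth extreme-value copula. There, the best constant is $4\log 2$ in dimension two and $4-\{16/\pi^2+o(1)\}(\log d/d)^2$ in dimension $d\to\infty$.

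## 1. Introduction

Extreme observations of a stationary time series often arrive in clusters. The usual summary of this effect is the extremal index $\theta\in(0,1]$ of Leadbetter (1983), the reciprocal of the limiting mean cluster size. If $F$ is the continuous marginal c.d.f. and $M_{1:b}$ the maximum of $b$ consecutive observations, then $b\{1-F(M_{1:b})\}$ is approximately exponential with rate $\theta$. With $F$ estimated empirically, the block maxima therefore yield a rank-based sample to which this distribution can be fitted.

Northrop (2015) and Berghaus and Bücher (2018) fit it by pseudo maximum likelihood (PML). Bücher and Jennessen (2020), BJ hereafter, match the moment of order $1/p$. The choice $p=1$ gives the PML estimator. The limit $p=\infty$ is an analogue of the estimator of Capéraà, Fougères and Genest (1997) for the Pickands dependence function, whose likelihood-based competitor is the Pickands estimator.

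So far, these estimators have been compared one model at a time. For the Pickands function, Genest and Segers (2009, Section 4.4) find numerically that the rank-based CFG estimator is usually, but not always, the better one; see also Bücher, Dette and Volgushev (2011) and Gudendorf and Segers (2012). For the extremal index, BJ show that the CFG estimator wins for $\theta=1$ and for max-autoregressive processes with $\theta$ near one. The available model-free inequalities concern other comparisons: sliding against disjoint blocks (Robert, Segers and Ferro, 2009; BJ), and estimated against known margins (Genest and Segers, 2009, 2010).

Since the dependence structure is unknown when an estimator is chosen, we ask the question that Hodges and Lehmann (1956) asked about the Wilcoxon and $t$-tests. *How much can be lost or gained, over all dependence structures, by using one moment in place of another?* To our knowledge, this has not been considered for either estimation problem.

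For the extremal index we answer it for every pair of root estimators. In particular,
$$
\frac{\pi^2}{3}-4\log 2\;\le\;\frac{\text{asymptotic variance of CFG}}{\text{asymptotic variance of PML}}\;<\;4
$$
for disjoint blocks, and neither constant can be improved. The value $4$ is approached at every fixed $\theta<1$, so there is no model-free neighbourhood of $\theta=1$ in which CFG is superior. The bounds also yield a minimax choice of $p$. For the Pickands function we determine the largest possible loss of the CFG estimator, exactly for $d=2$ and with sharp asymptotics as $d\to\infty$.

The proofs split the relevant covariance kernel into homogeneous parts. For a single threshold, such a splitting is visible in Corollary 4.3 of Robert, Segers and Ferro (2009). All parts of degree at least two favour the CFG estimator. The part of degree one is governed by Hardy's inequality, which explains the constant $4$. In dimension $d$, that inequality is needed only for sums of $d$ exponentials, and we obtain the asymptotics of its best constant on this class. Hardy's inequality on fixed finite-dimensional spaces has been studied by Dimitrov et al. (2021, 2024). Here the exponents are free, and we use an idea from Newman's (1964) work on rational approximation.

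Section 2 recalls the estimators and Section 3 their limit distributions. The bounds are stated in Section 4. Section 5 describes the least favourable time series, and Section 6 concludes. The main proofs are in Appendix A, with auxiliary results in Appendix B.

## 2. Definition of estimators

We use the index $a=1/p\in[0,\infty)$. For a sample $\chi=\{x_1,\dots,x_N\}$ of positive numbers, let
$$
T_a(\chi)=\Big\{\frac{1}{N\,\Gamma(1+a)}\sum_{i=1}^N x_i^{a}\Big\}^{-1/a}\quad(a>0),\qquad 
T_0(\chi)=\exp\Big\{-\gamma-\frac1N\sum_{i=1}^N\log x_i\Big\},
$$
where $\gamma$ is Euler's constant.

### 2.1. The extremal index

Let $X_1,\dots,X_n$ be observed, and put $\hat F_n(x)=(n+1)^{-1}\sum_s\mathbf 1(X_s\le x)$. Choose a block size $b_n$ and let $k_n=\lfloor n/b_n\rfloor$. Form the sample of the values $b_n\{1-\hat F_n(M)\}$, where $M$ runs through the maxima of the $k_n$ disjoint blocks ($\mathrm m=\mathrm{db}$) or of the $n-b_n+1$ sliding blocks ($\mathrm m=\mathrm{sb}$). Applying $T_a$ gives the root estimator $\hat\theta_{\mathrm m,a}$. It is the CFG estimator for $a=0$ and the PML estimator for $a=1$.

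### 2.2. The Pickands dependence function

Consider $n$ independent copies of a $d$-variate vector with continuous margins and extreme-value copula
$$
C(\boldsymbol u)=\exp\{-\ell(-\log\boldsymbol u)\},\qquad \ell(\boldsymbol x)=\int\max_j(s_jx_j)\,S(\mathrm d\boldsymbol s).
$$
Here $S$ is a measure on the unit simplex with $\int s_j\,S(\mathrm d\boldsymbol s)=1$ for all $j$. The Pickands function $A$ is the restriction of $\ell$ to the simplex. Fix an interior point $\boldsymbol w$, and let $\hat U_{ij}$ be the componentwise ranks divided by $n+1$. Applying $T_a$ to the values $\min_j(-\log\hat U_{ij})/w_j$, $i=1,\dots,n$, gives $\hat A_a(\boldsymbol w)$. It is the CFG estimator for $a=0$ and the Pickands estimator for $a=1$.

## 3. Mathematical preliminaries

For the extremal index we work under Conditions 3.1–3.4 of BJ, with all numbering referring to the arXiv version. They require convergence of the exceedance point processes at one and two levels, together with mixing, moment and bias assumptions.

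These conditions provide a random vector $(\xi_1^{(z)},\xi_2^{(z)})$ for each $z\in(0,1]$. Its components are the limiting numbers of exceedances of $1-x/n$ and $1-zx/n$ by $F(X_s)$, within a cluster that exceeds the first level. The cluster size $\xi=\xi_1^{(z)}$ has mean $1/\theta$ and finite variance.

**Condition 3.1.**

(i) Conditions 3.1–3.4 of BJ hold for the values of $p=1/a$ under consideration.

(ii) There are a random sequence $1=W_1\ge W_2\ge\dots\ge0$ and an independent standard uniform variable $U$ such that, for all $z\in(0,1]$,
$$
(\xi_1^{(z)},\xi_2^{(z)})\overset{d}{=}\Big(\sum_{j\ge1}\mathbf 1(W_j\ge U),\ \sum_{j\ge1}\mathbf 1(zW_j\ge U)\Big).
$$

Part (ii) is the standard form of the clusters when exceedances converge jointly at all levels (Hsing, 1987; Basrak and Segers, 2009).

Let $\Gamma(a,z)=\int_z^\infty t^{a-1}e^{-t}\,\mathrm dt$ and
$$
\beta_a=\frac{\Gamma(a+1/2)}{\sqrt\pi\,\Gamma(1+a)}=\frac{\Gamma(1+2a)}{4^a\,\Gamma(1+a)^2}=\frac2\pi\int_0^{\pi/2}\sin^{2a}t\,\mathrm dt .
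$$
This function is strictly decreasing, with $\beta_0=1$ and $\beta_1=1/2$.

**Theorem 3.2** (BJ, Theorems 4.1 and 4.3). *Under Condition 3.1(i), $\sqrt{k_n}(\hat\theta_{\mathrm m,a}/\theta-1)$ is asymptotically centred normal with variance $\sigma^2_{\mathrm m}(a)=u_{\mathrm m}(a)+c(a)$, where*
$$
c(a)=2\cdot4^a\beta_a\int_0^1\frac{\theta^2\,\mathrm E[\xi_1^{(z)}\xi_2^{(z)}]-\theta\,\mathrm E[\xi_1^{(z)}\mathbf 1(\xi_2^{(z)}>0)]}{z^{1-a}(1+z)^{1+2a}}\,\mathrm dz .\tag{3.1}
$$
*Here $u_{\mathrm{db}}(0)=\pi^2/6-2\log2$, $u_{\mathrm{sb}}(0)=6\log2-4$ and, for $a>0$,*
$$
\begin{aligned}
u_{\mathrm{db}}(a)&=\frac{4^a\beta_a-1}{a^2}-\frac{1-\beta_a}{a},\\
u_{\mathrm{sb}}(a)&=\frac{4}{\Gamma(1+a)^2}\int_0^\infty(1-e^{-z})z^{a-2}\,\Gamma(a,z)\,\mathrm dz-\frac2{a^2}-\frac{1-\beta_a}{a}.
\end{aligned}
$$

We have rearranged the formulas of BJ using $\mathrm E\xi=1/\theta$ and
$$
2\cdot4^a\beta_a\int_0^1\frac{z^{a-1}\,\mathrm dz}{(1+z)^{1+2a}}=\frac{1+\beta_a}{a},\qquad 
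2\cdot4^a\beta_a\int_0^1\frac{z^{a}\,\mathrm dz}{(1+z)^{1+2a}}=\frac{1-\beta_a}{a}.\tag{3.2}
$$
To check (3.2), note that the sum of the two integrals is half a beta integral, while the difference of the integrands is the derivative of $z^a(1+z)^{-2a}/a$. We have also corrected two misprints in their Theorem 4.3. The factor $z^{1/p-1}$ multiplies both summands of the numerator, and $4p/\Gamma(1/p)^2$ should be $4p^2/\Gamma(1/p)^2$. This is what their Lemmas A.8 and A.10 and the values in their Example 4.4 give.

**Condition 3.3.** Each partial derivative $\dot\ell_j$ exists and is continuous on $\{x_j>0\}$. Each $\ddot\ell_{ij}$ exists and is continuous on $\{x_i,x_j>0\}$, and $\max(x_i,x_j)|\ddot\ell_{ij}(\boldsymbol x)|$ is bounded there.

Let $\mathbb B$ be the centred Gaussian process with covariance $C(\boldsymbol u\wedge\boldsymbol u')-C(\boldsymbol u)C(\boldsymbol u')$. Put $\mathbb C(\boldsymbol u)=\mathbb B(\boldsymbol u)-\sum_j\dot C_j(\boldsymbol u)\mathbb B(1,\dots,u_j,\dots,1)$ and $\tilde{\boldsymbol w}=\boldsymbol w/A(\boldsymbol w)$.

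**Theorem 3.4** (Gudendorf and Segers, 2012, Proposition 1 and Theorem 1). *Under Condition 3.3, for $a\in\{0,1\}$,*
$$
\sqrt n\{\hat A_a(\boldsymbol w)/A(\boldsymbol w)-1\}\overset{d}{\longrightarrow}-\int_0^\infty\mathbb C(e^{-x\tilde{\boldsymbol w}})\,x^{a-1}\,\mathrm dx .
$$

We denote the variance of the limit by $\sigma^2_{\mathrm{CFG}}$ for $a=0$ and by $\sigma^2_{\mathrm P}$ for $a=1$.

Both problems can be treated in a common notation. For a kernel $\Sigma$ on $(0,\infty)^2$, let
$$
Q_a(\Sigma)=\iint\Sigma(x,y)\,\omega_a(\mathrm dx)\,\omega_a(\mathrm dy),\qquad \omega_a(\mathrm dx)=\frac{x^{a-1}e^{-x}}{\Gamma(1+a)}\,\mathrm dx .
$$
For a signed measure $\mu$ on $(0,\infty)$, let
$$
\|\mu\|_a^2=\iint K_a(v,v')\,\mu(\mathrm dv)\,\mu(\mathrm dv'),\qquad K_a(v,v')=\iint\min(vx,v'y)\,\omega_a(\mathrm dx)\,\omega_a(\mathrm dy).
$$
Point masses at zero are always discarded. We call $\Sigma$ a *kernel of degree $r$* if it is continuous, symmetric, positive semidefinite and satisfies $\Sigma(tx,ty)=t^r\Sigma(x,y)$ for $t>0$. An example is $(x\wedge y)^r$.

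**Lemma 3.5.** *(a) We have*
$$
u_{\mathrm{db}}(a)=\sum_{r\ge2}\frac{Q_a\{(x\wedge y)^r\}}{r!},\qquad u_{\mathrm{sb}}(a)=\sum_{r\ge2}\frac{2\,Q_a\{(x\wedge y)^r\}}{(r+1)!}.
$$
*(b) Under Condition 3.1, there is a kernel $\Sigma_W$ of degree one, with $\Sigma_W(1,1)=\theta^2\operatorname{Var}\xi$, such that*
$$
c(a)=Q_a(\Sigma_W)=\mathrm E\,\Big\|\delta_1-\theta\sum_{j\ge1}\delta_{W_j}\Big\|_a^2 .
$$

## 4. Efficiency bounds

The two parts of $\sigma_{\mathrm m}^2(a)$ move in opposite directions, whatever the time series.

**Proposition 4.1.** *Under Condition 3.1, for $0\le a<a'$ and $\mathrm m\in\{\mathrm{db},\mathrm{sb}\}$,*
$$
0<u_{\mathrm m}(a)<u_{\mathrm m}(a'),\qquad c(a')\le c(a)\le(\beta_a/\beta_{a'})^2\,c(a').
$$
*Moreover, $c(a)=0$ if and only if $\xi$ is almost surely constant.*

**Theorem 4.2.** *Under Condition 3.1, for $0\le a<a'$ and $\mathrm m\in\{\mathrm{db},\mathrm{sb}\}$,*
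$$
\frac{u_{\mathrm m}(a)}{u_{\mathrm m}(a')}\;\le\;\frac{\sigma^2_{\mathrm m}(a)}{\sigma^2_{\mathrm m}(a')}\;<\;\Big(\frac{\beta_a}{\beta_{a'}}\Big)^2 .
$$
*The lower bound is attained if and only if the cluster size is constant, in particular when $\theta=1$. For every fixed $\theta\in(0,1)$, the upper bound is the supremum over all time series with extremal index $\theta$ that satisfy Condition 3.1.*

**Example 4.3.** We have $u_{\mathrm{db}}(1)=1/2$ and $u_{\mathrm{sb}}(1)=4\log2-5/2$. The sharp bounds for CFG against PML are therefore
$$
0.517\approx\frac{\pi^2}3-4\log2\le\frac{\sigma^2_{\mathrm{db}}(0)}{\sigma^2_{\mathrm{db}}(1)}<4,\qquad 
0.583\approx\frac{12\log2-8}{8\log2-5}\le\frac{\sigma^2_{\mathrm{sb}}(0)}{\sigma^2_{\mathrm{sb}}(1)}<4 .
$$
Thus the gain that BJ compute under serial independence is the largest possible one.

An extremal index near one does not guarantee any gain, but a small coefficient of variation of the cluster size does. Indeed, (B.1) below, together with $|\Gamma(\frac12+it)|^2-|\Gamma(\frac32+it)|^2=\pi(\frac34-t^2)/\cosh(\pi t)$, gives
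$$
c(0)-c(1)\le\tfrac{3\pi}{4}\,\theta^2\operatorname{Var}\xi .
$$
Hence CFG is better than PML whenever $\theta^2\operatorname{Var}\xi\le0.102$ for disjoint blocks, or $\theta^2\operatorname{Var}\xi\le0.048$ for sliding blocks.

Theorem 4.2 also gives the cost of fixing $p\in[1,\infty]$ in advance, relative to the best choice for the series at hand.

**Corollary 4.4.** *For $a\in[0,1]$, with the supremum taken over all time series satisfying Condition 3.1,*
$$
\sup\frac{\sigma^2_{\mathrm m}(a)}{\inf_{a'\in[0,1]}\sigma^2_{\mathrm m}(a')}=\max\Big\{\frac{u_{\mathrm m}(a)}{u_{\mathrm m}(0)},\,4\beta_a^2\Big\}.
$$
*This expression is minimal at the unique $a\in(0,1)$ for which the two terms agree.*

For sliding blocks, the minimax choice is numerically $p\approx1.63$. The table includes the value $p=1.25$ that BJ recommend on the basis of simulations.

| $p$ | $1$ (PML) | $1.25$ | $1.63$ | $2$ | $\infty$ (CFG) |
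|---|---|---|---|---|---|
| worst-case ratio | $1.72$ | $1.56$ | $1.42$ | $1.62$ | $4$ |

**Remark 4.5.** The madogram estimator, which is the remaining proposal of BJ, has no universal guarantee of this kind. By their Theorem 4.2, its asymptotic variance on our scale is $(1+1/\theta)\,c(1)$ plus a term depending only on $\theta$ and $\mathrm m$. Along the processes of Section 5, the ratio to the PML variance tends to $1+1/\theta$, which is unbounded as $\theta\to0$.

We turn to the Pickands function. Let $\Lambda_d$ be the smallest constant such that $\sigma^2_{\mathrm{CFG}}\le\Lambda_d\,\sigma^2_{\mathrm P}$ for all $\boldsymbol w$ and all $d$-variate extreme-value copulas satisfying Condition 3.3.

**Theorem 4.6.** *We have $\Lambda_2=4\log2\approx2.773$ and $\Lambda_d<4$ for every $d$. As $d\to\infty$,*
$$
\Lambda_d=4-\Big\{\frac{16}{\pi^2}+o(1)\Big\}\Big(\frac{\log d}{d}\Big)^2 .
$$

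The time series constant is thus the limit of the multivariate constants. In the copulas used to prove sharpness, $\boldsymbol w$ is near a vertex of the simplex and both variances are small. In the time series of the next section, both variances are large.

## 5. Example: moving maxima with rare long clusters

Fix $\theta\in(0,1)$ and $v_0,\dots,v_J\in(0,1]$ with $\max_jv_j=1$ and $\sum_jv_j>1/\theta$. Define $\eta\in(0,1)$ by $1-\eta+\eta\sum_jv_j=1/\theta$. With independent standard Fréchet variables $Z_s,Z_s'$, let
$$
X_s=\theta\max\Big\{(1-\eta)Z_s',\ \eta\max_{0\le j\le J}v_jZ_{s-j}\Big\}.
$$
This process is $J$-dependent and has standard Fréchet margins. For $b>J$,
$$
\mathbb P(M_{1:b}\le x)=F(x)^{\theta b+\kappa}\tag{5.1}
$$
with a constant $\kappa$ that does not depend on $b$. Hence the extremal index is $\theta$.

Up to an event of smaller order, the exceedances of a high level within a short block are caused by a single innovation. It is one of the $Z_s$ with probability $\eta$ and one of the $Z_s'$ otherwise. The ratio of the level to the resulting peak is asymptotically uniform. So Condition 3.1(ii) holds, where $(W_j)$ is the decreasing rearrangement of $(v_0,\dots,v_J,0,\dots)$ with probability $\eta$, and $(1,0,\dots)$ otherwise.

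### 5.1. Asymptotic variances

Let $\mu$ be a finitely supported measure on $(0,1]$ with positive integer weights and an atom at $1$. Choose the $v_j$ such that $\sum_j\delta_{v_j}=N\mu$, where $N$ is a large integer. By Lemma 3.5(b),
$$
c(a)=(1-\eta)(1-\theta)^2K_a(1,1)+\eta\,\|\delta_1-\theta N\mu\|_a^2,\qquad \eta=\frac{1/\theta-1}{N\int v\,\mu(\mathrm dv)-1}.
$$
Therefore $c(a)/N\to\theta(1-\theta)\|\mu\|_a^2/\int v\,\mu(\mathrm dv)$, and
$$
\lim_{N\to\infty}\frac{\sigma^2_{\mathrm m}(a)}{\sigma^2_{\mathrm m}(a')}=\frac{\|\mu\|_a^2}{\|\mu\|_{a'}^2}.\tag{5.2}
$$

### 5.2. Regularity conditions

Take $b_n=\lfloor\sqrt n\rfloor$. For each fixed process, the conditions of BJ hold for all $p$, for the following reasons.

- Their Conditions 3.1(i), (iii), (vi) and 3.4(i) follow from the description of the clusters above, $J$-dependence and the choice of $b_n$.
- By (5.1), $1-F(M_{1:b})$ has the $\mathrm{Beta}(1,\theta b+\kappa)$ distribution. So the c.d.f., the root moments and the logarithmic moment of $b\{1-F(M_{1:b})\}$ are within $O(1/b)$ of their exponential limits. All moments of its logarithm are bounded. This gives Conditions 3.2, 3.3 and 3.4(iv). A union bound and (5.1) give Condition 3.1(v).
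- For the rest, split the series into $J+1$ i.i.d. subsequences. Binomial moment bounds give Conditions 3.1(ii) and (iv). Weighted convergence of the i.i.d. tail empirical process (Einmahl, 1992) gives the tightness in Condition 3.4(ii), whose finite-dimensional part is contained in Lemma B.1 of BJ. Finally, the empirical c.d.f. $G_n$ of i.i.d. uniform variables satisfies $\sup_{t\ge t_n}|G_n(t)/t-1|\to0$ in probability if $nt_n\to\infty$ (Wellner, 1978). This gives Condition 3.4(iii).

The same arguments cover i.i.d. sequences.

## 6. Conclusion

The variance of a root estimator has a universal part, which favours large $p$, and a cluster part, which favours small $p$. This trade-off determines the exact limits of the relative efficiency of any two root estimators. In particular, the asymptotic standard deviation of the CFG estimator never exceeds twice that of its likelihood-based competitor, for the extremal index and the Pickands function alike.

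The comparison concerns asymptotic variances at a common block size and does not address bias. Two questions remain open. (1) What is $\Lambda_d$ for fixed $d\ge3$? (2) What is the largest possible *gain* of the CFG estimator for the Pickands function? For $d=2$, Corollary 3.4 of Genest and Segers (2009) shows that the variance ratio can approach $\frac43(1-\log2)\approx0.409$. We have not proved that this is the infimum.

## Appendix A. Proofs of the main results

### A.1. Proof of Lemma 3.5

The substitution $x=zy$ on $\{x<y\}$ shows that every kernel of degree one satisfies
$$
Q_a(\Sigma)=2\cdot4^a\beta_a\int_0^1\Sigma(z,1)\,z^{a-1}(1+z)^{-1-2a}\,\mathrm dz .\tag{A.1}
$$
By (3.2), $Q_a(x\wedge y)=K_a(1,1)$ equals $(1-\beta_a)/a$ for $a>0$. It equals $2\log2$ for $a=0$.

(a) Write $t=x\wedge y$. The two series are
$$
Q_a(e^t-1)-Q_a(t)\qquad\text{and}\qquad Q_a\{2(e^t-1)/t-2\}-Q_a(t).
$$
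Let $Y$ be standard exponential. Then $(e^t-1)e^{-x-y}=\operatorname{Cov}\{\mathbf 1(Y>x),\mathbf 1(Y>y)\}$. Hence $Q_0(e^t-1)=\operatorname{Var}(\log Y)=\pi^2/6$, and for $a>0$
$$
Q_a(e^t-1)=\frac{\operatorname{Var}(Y^a)}{a^2\,\Gamma(1+a)^2}=\frac{4^a\beta_a-1}{a^2}.
$$
For sliding blocks and $a>0$, integrate over $y>x$ and use $Q_a(1)=a^{-2}$ to obtain the stated formula. For $a=0$, an integration by parts gives
$$
Q_0\{2(e^t-1)/t-2\}=4\int_0^\infty\Big(1-\frac{1-e^{-x}}x\Big)\frac{e^{-x}}x\,\mathrm dx=4\int_0^1\log(1+s)\,\mathrm ds=8\log2-4 .
$$

(b) Put $W_0=1$, $g_0=1$ and $g_j=-\theta$ for $j\ge1$. Define
$$
\Sigma_W(x,y)=\mathrm E\sum_{i,j\ge0}g_ig_j\min(xW_i,yW_j).
$$
Since $\mathrm E\sum_{i,j\ge0}W_i\wedge W_j=\mathrm E(1+\xi)^2<\infty$, this is a kernel of degree one. The same holds with $|g_j|$ in place of $g_j$. By Lemma B.1 and Fubini's theorem,
$$
Q_a(\Sigma_W)=\mathrm E\sum_{i,j\ge0}g_ig_jK_a(W_i,W_j),
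$$
with absolute convergence. Condition 3.1(ii) and $\theta\,\mathrm E\sum_{j\ge1}W_j=\theta\,\mathrm E\xi=1$ give
$$
\Sigma_W(z,1)=z-\theta\,\mathrm E[\xi_1^{(z)}\mathbf 1(\xi_2^{(z)}>0)]-z+\theta^2\,\mathrm E[\xi_1^{(z)}\xi_2^{(z)}].
$$
Comparing (A.1) with (3.1) yields $c(a)=Q_a(\Sigma_W)$. Setting $z=1$ yields $\Sigma_W(1,1)=\theta^2\operatorname{Var}\xi$. ∎

### A.2. Proof of Proposition 4.1

All assertions except $c(a')\le c(a)$ follow from Lemmas 3.5 and B.1.

For that inequality, let $\psi=\varphi_a-\varphi_{a'}$, with $\varphi_a$ as in Lemma B.2. By that lemma, $\psi$ is nonincreasing on $[0,\infty)$ and tends to zero. For the indices $j\ge0$ with $W_j>0$, put $\tau_j=-\log W_j\ge0$ and $h_j=g_j\sqrt{W_j}$. Then
$$
c(a)-c(a')=\mathrm E\sum_{i,j}h_ih_j\,\psi(|\tau_i-\tau_j|).
$$
By absolute convergence, it suffices to show that the sum over $i,j\le N$ is nonnegative for each $N$.

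If $i=0$ or $j=0$, then $|\tau_i-\tau_j|=\tau_i\vee\tau_j$, because $\tau_0=0$. Otherwise $h_ih_j>0$ and $|\tau_i-\tau_j|\le\tau_i\vee\tau_j$. The sum is therefore at least
$$
\sum_{i,j\le N}h_ih_j\,\psi(\tau_i\vee\tau_j)=\int_0^\infty\Big\{\sum_{j\le N}h_j\mathbf 1(\tau_j\le t)\Big\}^2\{-\psi'(t)\}\,\mathrm dt\ \ge\ 0 .\qquad∎
$$

### A.3. Proofs of Theorem 4.2 and Corollary 4.4

The strict upper bound follows from Proposition 4.1 and $\beta_a>\beta_{a'}$. The same proposition gives
$$
\frac{\sigma^2_{\mathrm m}(a)}{\sigma^2_{\mathrm m}(a')}\ge\frac{u_{\mathrm m}(a)+c(a')}{u_{\mathrm m}(a')+c(a')}\ge\frac{u_{\mathrm m}(a)}{u_{\mathrm m}(a')}.
$$
The last inequality is strict unless $\xi$ is constant. In that case $c(a)=c(a')=0$ and equality holds throughout.

For the sharpness of the upper bound, let $\mu_T(\mathrm dv)=v^{-3/2}\,\mathrm dv$ on $[e^{-T},1]$. By Lemma B.2(a),
$$
\frac{\|\mu_T\|_a^2}{T}=\frac1T\int_0^T\!\!\int_0^T\varphi_a(s-t)\,\mathrm ds\,\mathrm dt\longrightarrow\hat\varphi_a(0)=4\pi\beta_a^2\qquad(T\to\infty).
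$$
Approximate $\mu_T$ weakly by finitely supported measures on $[e^{-T},1]$ with positive rational weights and an atom at $1$. Both norms converge, since $K_a$ and $K_{a'}$ are continuous. Multiplying by a common denominator does not change their ratio. The right-hand side of (5.2) can therefore be brought arbitrarily close to $(\beta_a/\beta_{a'})^2$. This proves the theorem.

For the corollary, interchange the suprema over the time series and over $a'$. By the theorem, the supremum of $\sigma_{\mathrm m}^2(a)/\sigma_{\mathrm m}^2(a')$ is $u_{\mathrm m}(a)/u_{\mathrm m}(a')$ for $a'\le a$ and $(\beta_a/\beta_{a'})^2$ for $a'\ge a$. These are largest at $a'=0$ and $a'=1$, respectively. As $a$ runs through $[0,1]$, the first term increases strictly and continuously from $1$, and the second decreases strictly and continuously to $1$. ∎

### A.4. Proof of Theorem 4.6

Let $\lambda_d$ and $\lambda_d^+$ be as in Lemma B.3. We show that
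$$
\lambda_{d-1}^+\le\Lambda_d\le\lambda_d,\qquad\Lambda_2\le4\log2 .\tag{A.2}
$$
Since $\lambda_1^+=K_0(1,1)/K_1(1,1)=4\log2$, the theorem then follows from Lemma B.3.

*Step 1: the covariance kernel.* Let $\boldsymbol V\in[0,1]^d$ be distributed as $(s_j\tilde w_j)_j/\max_l(s_l\tilde w_l)$ under the probability measure $\max_l(s_l\tilde w_l)\,S(\mathrm d\boldsymbol s)$. Then $\max_jV_j=1$ and
$$
\ell(x_1\tilde w_1,\dots,x_d\tilde w_d)=\mathrm E\max_j(x_jV_j).
$$
Put $V_0=1$, $g_0=1$ and $g_j=-\dot\ell_j(\boldsymbol w)\in[-1,0]$ for $j\ge1$. Let $\boldsymbol u_0(x)=e^{-x\tilde{\boldsymbol w}}$, and obtain $\boldsymbol u_j(x)$ from it by replacing all coordinates but the $j$th by $1$. For $0\le i,j\le d$,
$$
C\{\boldsymbol u_j(x)\}=e^{-x\mathrm EV_j},\qquad C\{\boldsymbol u_i(x)\wedge\boldsymbol u_j(y)\}=e^{-\mathrm E\max(xV_i,\,yV_j)} .
$$
For $j\ge1$ we also have $\dot C_j\{\boldsymbol u_0(x)\}=-g_je^{-x}/C\{\boldsymbol u_j(x)\}$. Hence
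$$
e^x\,\mathbb C\{\boldsymbol u_0(x)\}=\sum_{j=0}^dg_j\,\mathbb B\{\boldsymbol u_j(x)\}/C\{\boldsymbol u_j(x)\}.
$$
This process has the covariance kernel
$$
\Sigma(x,y)=\sum_{i,j=0}^dg_ig_j\{e^{R_{ij}(x,y)}-1\},\qquad R_{ij}(x,y)=\mathrm E\min(xV_i,yV_j)\le x\wedge y .\tag{A.3}
$$
By Theorem 3.4, $\sigma^2_{\mathrm{CFG}}=Q_0(\Sigma)$ and $\sigma^2_{\mathrm P}=Q_1(\Sigma)$. The function $(d+1)^2(e^{x\wedge y}-1)$ is integrable for both $Q_0$ and $Q_1$ and serves as a majorant below.

*Step 2: upper bounds.* Expand $\Sigma=\sum_{r\ge1}\Sigma_r/r!$, where $\Sigma_r=\sum_{i,j}g_ig_jR_{ij}^r$. The function $R$ is positive semidefinite in the pairs $(i,x)$ and $(j,y)$. By Schur's product theorem, $\Sigma_r$ is a kernel of degree $r$. Lemma B.1 gives $Q_0(\Sigma_r)\le Q_1(\Sigma_r)$ for $r\ge2$. For $r=1$,
$$
Q_a(\Sigma_1)=\mathrm E\|\mu_{\boldsymbol V}\|_a^2,\qquad\mu_{\boldsymbol V}=\sum_{j=0}^dg_j\delta_{V_j}.
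$$
One of $V_1,\dots,V_d$ equals $V_0$, so $\mu_{\boldsymbol V}$ has at most $d$ atoms. As $\lambda_d\ge1$, this proves $\Lambda_d\le\lambda_d$.

Now let $d=2$, and suppose for instance that $V_1=1$. Then $\mu_{\boldsymbol V}=(1+g_1)\delta_1+g_2\delta_{V_2}$ with $(1+g_1)g_2\le0$. By Lemma B.2(c), $\|\mu_{\boldsymbol V}\|_0^2\le4\log2\,\|\mu_{\boldsymbol V}\|_1^2$. Hence $\Lambda_2\le4\log2$.

*Step 3: removal of smoothness.* Let $\boldsymbol V\in[0,1]^d$ take finitely many values, each with exactly one coordinate equal to $1$, and let $\tilde w_j=\mathrm EV_j>0$. Then $\ell(\boldsymbol x)=\mathrm E\max_j(x_jV_j/\tilde w_j)$ defines an extreme-value copula. It is differentiable at $\tilde{\boldsymbol w}$, and
$$
g_j=-\mathbb P(V_j=1)/\mathrm EV_j .
$$
Replace the maximum by the $t$-norm, with $t\ge3$. The resulting sum $\ell_t$ of logistic functions again defines an extreme-value copula. It satisfies Condition 3.3, because the Hessian of the $t$-norm is bounded by a constant times the reciprocal of the norm.

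As $t\to\infty$, we have $\ell_t\to\ell$ locally uniformly. By convexity, the gradients at $\tilde{\boldsymbol w}$ converge too. Dominated convergence shows that the kernel (A.3) of $\boldsymbol V$ satisfies $Q_0(\Sigma)\le\Lambda_dQ_1(\Sigma)$.

*Step 4: lower bound.* Let $\mu=\sum_{j=2}^dm_j\delta_{v_j}$ with $m_j>0$ and the $v_j$ not necessarily distinct. A dilation of $\mu$ does not change $\|\mu\|_0/\|\mu\|_1$, so we may assume that all $v_j<1$. For small $\epsilon,\eta,\zeta>0$ and unit vectors $\boldsymbol e_j$, let
$$
\boldsymbol V=\begin{cases}(1,v_2,\dots,v_d)&\text{with probability }\eta,\\ (1-\zeta)\boldsymbol e_1+\boldsymbol e_j&\text{with probability }\eta\epsilon m_jv_j,\quad j=2,\dots,d,\\ \boldsymbol e_1&\text{otherwise.}\end{cases}
$$
Then $g_j=-\epsilon m_j/(1+\epsilon m_j)$ for $j\ge2$. We take three successive limits in the inequality of Step 3.

First let $\zeta\to0$. Then $V_1\to V_0$, and the indices $0$ and $1$ in (A.3) merge into one index with coefficient $g_0+g_1=\eta\epsilon\sum_jm_jv_j$.

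Next divide by $\eta$ and let $\eta\to0$. If $i\vee j\ge2$, then $R_{ij}/\eta$ does not depend on $\eta$ and is bounded by a multiple of $x\wedge y$. All terms involving the merged index are thus $O(\eta^2)$, and $|\Sigma|/\eta$ is bounded by a multiple of $e^{x\wedge y}-1$. It follows that
$$
\frac{Q_a(\Sigma)}\eta\longrightarrow\sum_{i,j\ge2}g_ig_jK_a(v_i,v_j)+\epsilon K_a(1,1)\sum_{j\ge2}g_j^2m_jv_j=\epsilon^2\|\mu\|_a^2+O(\epsilon^3).
$$

Finally, divide by $\epsilon^2$ and let $\epsilon\to0$. This gives $\|\mu\|_0^2\le\Lambda_d\|\mu\|_1^2$, which completes (A.2). ∎

## Appendix B. Auxiliary results

We write $\hat f(t)=\int f(\tau)e^{it\tau}\,\mathrm d\tau$.

**Lemma B.1.** *Let $\Sigma$ be a kernel of degree $r\ge1$, and let $0\le a<a'$. Then $Q_a(\Sigma)$ converges absolutely and is nonnegative. It vanishes if and only if $\Sigma(1,1)=0$. Moreover,*
$$
Q_a(\Sigma)\le\rho_r^2\,Q_{a'}(\Sigma),
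$$
*where $\rho_1=\beta_a/\beta_{a'}$, $\rho_2=1$, and $\rho_r<1$ for $r>2$.*

**Lemma B.2.** *We have $K_a(v,v')=\sqrt{vv'}\,\varphi_a\{\log(v/v')\}$ for an even, positive, integrable and smooth function $\varphi_a$. Furthermore:*

*(a)* $\displaystyle\hat\varphi_a(t)=\frac{|\Gamma(a+\frac12+it)|^2}{\Gamma(1+a)^2\,(\frac14+t^2)}$.

*(b) For $a<a'$, the function $\varphi_a-\varphi_{a'}$ is nonincreasing on $[0,\infty)$ and tends to zero.*

*(c) $K_0\ge4\log2\cdot K_1$, with equality on the diagonal.*

**Lemma B.3.** *Let $\lambda_d$ be the supremum of $\|\mu\|_0^2/\|\mu\|_1^2$ over all nonzero signed measures supported on at most $d$ points. Let $\lambda_d^+$ be the supremum over the positive ones. Then $\lambda_d<4$ for all $d$, and*
$$
4-\lambda_d\ \sim\ 4-\lambda_d^+\ \sim\ \frac{16}{\pi^2}\Big(\frac{\log d}{d}\Big)^2\qquad(d\to\infty).
$$

With $h(z)=\int e^{-z/v}\mu(\mathrm dv)$, we have $\|\mu\|_1^2=\int_0^\infty h^2$ and $\|\mu\|_0^2=\int_0^\infty\{\int_z^\infty h(y)\,\mathrm dy/y\}^2\,\mathrm dz$. So $\lambda_d$ is the best constant in the dual form of Hardy's inequality for sums of $d$ real exponentials.

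*Proof of Lemma B.1.* As in Lamperti (1962), pass to the logarithmic scale. The function $\tau\mapsto e^{-r\tau/2}\Sigma(e^\tau,1)$ is continuous and positive definite. By Bochner's theorem, $\Sigma(x,y)=(xy)^{r/2}\int(x/y)^{it}\,\nu(\mathrm dt)$ for a positive measure $\nu$ of mass $\Sigma(1,1)$. Fubini's theorem gives
$$
Q_a(\Sigma)=\int\frac{|\Gamma(a+r/2+it)|^2}{\Gamma(1+a)^2}\,\nu(\mathrm dt).\tag{B.1}
$$
The gamma function has no zeros, which proves the first assertions. Let $Y\sim\mathrm{Beta}(1+a,a'-a)$ and $s=r/2+it$. Then
$$
\frac{\Gamma(a+s)}{\Gamma(1+a)}=\mathrm E[Y^{s-1}]\,\frac{\Gamma(a'+s)}{\Gamma(1+a')},\qquad|\mathrm E[Y^{s-1}]|\le\mathrm E[Y^{r/2-1}]=:\rho_r .
$$
These constants have the stated properties. ∎

*Proof of Lemma B.2.* From $\min(s,s')=\sqrt{ss'}\,e^{-|\log(s/s')|/2}$, we obtain the representation with
$$
\varphi_a(\tau)=\iint\sqrt{xy}\;e^{-|\tau+\log(x/y)|/2}\,\omega_a(\mathrm dx)\,\omega_a(\mathrm dy).
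$$
The Fourier transform of $e^{-|\tau|/2}$ is $1/(\frac14+t^2)$, which gives (a).

Now put $q(x)=x(1-x)$ and $H_a(x)=K_a(x,1-x)$. Writing the two integration variables in $K_a$ as $s(1-t)$ and $st$, we find
$$
H_a(x)=4^a\beta_a\int_0^1(x\wedge t-xt)\,q(t)^{a-1}\,\mathrm dt,\qquad\text{so that}\qquad H_a''=-4^a\beta_a\,q^{a-1}.
$$
The function $H_a$ is symmetric about $1/2$. As $x\to0$, we have $H_a'(x)=O(\log(1/x))$ and $H_a(x)=O(x\log(1/x))$. Moreover, $\varphi_a(\tau)=H_a(x)/\sqrt{q(x)}$ at $x=1/(1+e^\tau)$. Hence $\varphi_a$ is smooth and vanishes at infinity. In particular, $H_1=q$ and $\varphi_1(\tau)=1/\{2\cosh(\tau/2)\}$.

We use the following observation twice. Let $g$ be continuous on $[0,\frac12]$, with $g(0)=g(\frac12)=0$ and $g'(\frac12)\le0$. Suppose that $g$ is concave on $[0,x_0]$ and convex on $[x_0,\frac12]$ for some $x_0\in(0,\frac12]$. Then $g\ge0$. Indeed, on the second interval $g$ lies above its tangent at $\frac12$, and on the first it lies above its chord.

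For (b), let $D=H_a-H_{a'}$ and
$$
g=2qD'-q'D=2q^{3/2}\,(D/\sqrt q)' .
$$
We must show that $g\ge0$ on $(0,\frac12]$. We have $g(0+)=g(\frac12)=0$. Since $q''=-2$, we get $g'=2qD''+q'D'+2D$ and
$$
g''=2qD'''+3q'D''=-q'\big\{(2a+1)4^a\beta_a\,q^{a-1}-(2a'+1)4^{a'}\beta_{a'}\,q^{a'-1}\big\}.
$$
So $g''$ is negative near zero and changes sign at most once in $(0,\frac12)$. Finally,
$$
g'(\tfrac12)=\{2\beta_{a'}-K_{a'}(1,1)\}-\{2\beta_a-K_a(1,1)\}.
$$
An integration by parts gives $K_a(1,1)=(1-\beta_a)/a=\frac4\pi\int_0^{\pi/2}t\cot t\,\sin^{2a}t\,\mathrm dt$, and the integral formula extends to $a=0$ by continuity. Therefore
$$
2\beta_a-K_a(1,1)=\frac4\pi\int_0^{\pi/2}(1-t\cot t)\sin^{2a}t\,\mathrm dt .
$$
This decreases in $a$, because $t\cot t<1$. Hence $g'(\frac12)<0$, and the observation applies.

For (c), apply the observation to $g=H_0-4\log2\cdot q$. Here $g(\frac12)=g'(\frac12)=0$ and $g''=8\log2-1/q$. Since $H_0$ is the binary entropy function, (c) is a known inequality; see Topsøe (2001). ∎

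*Proof of Lemma B.3.* Write $\mu=\sum_{j=1}^dh_je^{-\tau_j/2}\delta_{e^{\tau_j}}$ and $\tilde\mu(t)=\sum_jh_je^{it\tau_j}$. By Lemma B.2(a),
$$
\hat\varphi_1(t)=\pi\operatorname{sech}(\pi t),\qquad\hat\varphi_0(t)=\hat\varphi_1(t)/(\tfrac14+t^2).
$$
Let $P$ be the probability measure with density proportional to $|\tilde\mu(t)|^2\operatorname{sech}(\pi t)$. Fourier inversion gives
$$
\frac{\|\mu\|_0^2}{\|\mu\|_1^2}=4-16\,\varepsilon(\mu)^2,\qquad\varepsilon(\mu)^2=\int\chi\,\mathrm dP,\qquad\chi(t)=\frac{t^2}{1+4t^2}.
$$
Put $\varepsilon_d=\log d/(\pi d)$. We construct a positive $\mu$ with $\varepsilon(\mu)\le\{1+o(1)\}\varepsilon_d$, and we show that $\varepsilon(\mu)\ge\{1-o(1)\}\varepsilon_d$ uniformly over all signed $\mu$. This proves both asymptotic formulas. As $\lambda_d$ is nondecreasing in $d$, it also proves $\lambda_d<4$ for every $d$.

*Construction.* Let $\Delta=\pi^2/\log d$, $\tau_j=j\Delta$ and $h_j=\sin\{\pi j/(d+1)\}$. Let $\Pi$ be the probability measure on $I=[-\pi/\Delta,\pi/\Delta]$ with density proportional to $|\tilde\mu|^2$. By Parseval's identity, with $h_0=h_{d+1}=0$,
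$$
\int4\sin^2(t\Delta/2)\,\Pi(\mathrm dt)=\frac{\sum_{j=0}^d(h_{j+1}-h_j)^2}{\sum_{j=1}^dh_j^2}=4\sin^2\frac{\pi}{2d+2}\le\frac{\pi^2}{d^2}.
$$
We have $\sin^2y\ge y^2/(1+y^2)$ for $|y|\le\pi/2$. Once $\Delta\le4$, this gives $\chi(t)\le4\Delta^{-2}\sin^2(t\Delta/2)$ on $I$. Hence $\int\chi\,\mathrm d\Pi\le\varepsilon_d^2$. In particular, $\Pi\to\delta_0$ weakly and $\Pi(|t|>1)\le5\varepsilon_d^2$.

The function $\tilde\mu$ has period $2\pi/\Delta$. With $t_l=t+2\pi l/\Delta$, we obtain
$$
\varepsilon(\mu)^2\le\frac{\int\sum_{l\in\mathbb Z}\chi(t_l)\operatorname{sech}(\pi t_l)\,\Pi(\mathrm dt)}{\int\operatorname{sech}(\pi t)\,\Pi(\mathrm dt)} .
$$
The denominator tends to $1$. In the numerator, the term $l=0$ contributes at most $\varepsilon_d^2$. Since $\chi\le\frac14$ and $e^{-2\pi^2/\Delta}=d^{-2}$, the other terms sum to at most $2d^{-2}e^{\pi|t|}$. On $I$ we have $e^{\pi|t|}\le d$. Their contribution is thus at most $2d^{-2}(e^\pi+5d\,\varepsilon_d^2)=o(\varepsilon_d^2)$.

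*Uniform lower bound.* We may assume $\varepsilon:=\varepsilon(\mu)\le\varepsilon_d$. Define
$$
f(\tau)=\sum_{j=1}^d\frac{h_j}{2\cosh\{(\tau-\tau_j)/2\}},\qquad B(\tau)=\prod_{j=1}^d\tanh^2\frac{\tau-\tau_j}2,\qquad G=Bf .
$$
Then $\hat f(t)=\pi\tilde\mu(t)\operatorname{sech}(\pi t)$. Multiply $\mu$ by a constant so that $P(\mathrm dt)=(2\pi)^{-1}|\hat f(t)|^2\cosh(\pi t)\,\mathrm dt$. We have $\cosh(\pi t)\ge1+4t^2$, and $1-\operatorname{sech}(\pi t)\le C_0\chi(t)$ for an absolute constant $C_0$. Plancherel's theorem therefore gives
$$
\int f^2=\int\operatorname{sech}(\pi t)\,P(\mathrm dt)\ge1-C_0\varepsilon^2,\qquad\int(f')^2=\int t^2\operatorname{sech}(\pi t)\,P(\mathrm dt)\le\varepsilon^2 .\tag{B.2}
$$

We next show that $f$ is concentrated where $B$ is small. Both $f$ and $G$ are holomorphic for $|\operatorname{Im}\tau|<\pi$ and decay exponentially in the strip $|\operatorname{Im}\tau|\le\pi/2$. On the boundary of that strip, $|B|=1$. Shifting the contour of integration yields
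$$
\frac1{2\pi}\int|\hat G|^2\cosh(\pi t)\,\mathrm dt=\frac12\sum_\pm\int|G(\tau\pm\tfrac{i\pi}2)|^2\,\mathrm d\tau=\frac12\sum_\pm\int|f(\tau\pm\tfrac{i\pi}2)|^2\,\mathrm d\tau=1 .
$$
Fourier inversion shows that
$$
\frac1{2\pi}\int\hat G\,\overline{\hat f}\,\cosh(\pi t)\,\mathrm dt=\pi\sum_jh_jG(\tau_j)=0 .
$$
By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$
\int Bf^2=\frac1{2\pi}\int\hat G\,\overline{\hat f}\,\{1-\cosh(\pi t)\}\,\mathrm dt\le\Big[\int\{1-\operatorname{sech}(\pi t)\}^2P(\mathrm dt)\Big]^{1/2}\le\sqrt{C_0}\,\varepsilon .\tag{B.3}
$$

Following Newman (1964), we bound the size of the set where $B$ is small by integrating its logarithm. We have
$$
\int_0^\infty\log\coth(\tau/2)\,\mathrm d\tau=2\sum_{l\text{ odd}}l^{-2}=\pi^2/4,
$$
so $\int\log(1/B)=\pi^2d$, wherever the $\tau_j$ lie. For large $d$, the set $E=\{B\le\varepsilon_d\log d\}$ therefore has Lebesgue measure at most
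$$
L=\frac{\pi^2d}{-\log(\varepsilon_d\log d)}=\{1+o(1)\}\frac{\pi}{\varepsilon_d}.
$$
By (B.3), $\int_{E^c}f^2\le\eta$, where $\eta=\sqrt{C_0}/\log d$.

Let $s^2=\sqrt\eta/L$ and $f_s=(|f|-s)_+$. The open set $\{|f|>s\}$ has measure at most $L+\eta/s^2=L(1+\sqrt\eta)$, and $f_s$ vanishes at the endpoints of its components. Wirtinger's inequality on each component, together with (B.2), gives
$$
\varepsilon\ge\|f_s'\|_{L^2}\ge\frac{\pi\,\|f_s\|_{L^2}}{L(1+\sqrt\eta)} .
$$
Finally,
$$
\|f_s\|_{L^2}\ge\|f\mathbf 1_E\|_{L^2}-s\sqrt L\ge(1-C_0\varepsilon_d^2-\eta)^{1/2}-\eta^{1/4}=1-o(1).
$$
Hence $\varepsilon\ge\{1-o(1)\}\varepsilon_d$, with an error term that depends on $d$ only. ∎
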